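# Constructing a Maximal Inherently Nondominated Pareto Front Approximation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Hartikainen, Miettinen and Wiecek states that two removal rules turn a Delaunay triangulation of a finite set of Pareto optimal outcomes into a maximal inherently nondominated Pareto front approximation. A short proof is given, in which the two rules are merged into one condition on a growing set of vectors. This condition yields both inherent nondominance and maximality without auxiliary results. The proof applies to any finite collection of polytopes that includes the known outcomes as singletons, processed in any order. Brief derivations of the accompanying dominance test and error estimates are also given.

**Keywords** Multiobjective Optimization · Pareto Optimality · Inherent Nondominance · Delaunay Triangulation · Greedy Algorithm

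## 1 Introduction

Many design and planning problems call for a compromise between conflicting objectives. Interactive methods let a decision maker search for this compromise by stating preferences and inspecting the resulting outcomes (see e.g., (Miettinen, 1999)). When each outcome requires a long simulation, it is attractive to carry out the search on an approximation of the Pareto front that has been computed in advance.

Hartikainen *et al.* (2011b) proposed that such an approximation should be inherently nondominated, meaning that none of its vectors dominates another. In (Hartikainen *et al.*, 2011a), referred to below as HMW, they constructed one by removing polytopes from a Delaunay triangulation of the known Pareto optimal outcomes. Their main theorem (Theorem 8; we use the numbering of the authors' manuscript) states that what remains is inherently nondominated and that no removed polytope can be put back.

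This construction underlies the PAINT method (Hartikainen *et al.*, 2012), which has been applied to wastewater treatment in (Hartikainen and Ojalehto, 2011). Related approximations are given in (Hartikainen and Lovison, 2015; Nowak and Küfer, 2020). The former interpolates also in the decision space. The latter triangulates a projection of the outcomes and does not guarantee nondominance.

The proof in HMW, which is the only one known to us, works with pairs of polytopes. It examines three kinds of pairs, passes from pairs to the whole collection by a separate theorem, and asserts maximality without an argument. Before this, HMW prove the existence of a maximal approximation with Zorn's lemma and use a dimension theorem to discard the full-dimensional simplices.

In this paper, we follow a single set, the union of everything kept so far. The removal rules become one condition on this set. One direction of the condition gives inherent nondominance and the other gives maximality. The three cases and the reduction to pairs disappear, and for finite complexes the existence theorem and the preliminary discarding become unnecessary. The original proof is already elementary, and we claim no new technique. Our argument is the classical one for the greedy algorithm in an independence system (see e.g., (Korte and Hausmann, 1978)). In graphs, the same procedure gives the lexicographically first maximal independent superset of a given independent set (see e.g., (Eppstein, 2004)).

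Section 2 fixes the terminology, and Section 3 contains the rules and the complete proof. The remaining sections are not needed for the proof. Section 4 treats the dominance test, Section 5 gives an example and Section 6 derives the error estimates. We conclude in Section 7.

## 2 Notation and Definitions

We study the problem

$$\min_{x\in S}\ f(x)=(f_1(x),\dots,f_k(x)), \tag{1}$$

where $S\subset\mathbb R^n$ and $f:S\to\mathbb R^k$. The vectors in $f(S)$ are called *outcomes*. For $a,b\in\mathbb R^k$, we write $a\leqq b$ if $a_i\le b_i$ for all $i$. If also $a\ne b$, then $a$ *dominates* $b$, and we call $\{a,b\}$ a *dominance pair*. A set $K$ dominates a set $L$ if some vector in $K$ dominates some vector in $L$. Here $K=L$ is allowed, and a vector is identified with its singleton.

An outcome is *Pareto optimal* if no outcome dominates it. Throughout, $P$ is a finite nonempty set of Pareto optimal outcomes. In particular, $P$ contains no dominance pair.

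A *polytope* is the convex hull of a finite, possibly empty, set. The *body* of a collection $\mathcal K$ of polytopes, $\operatorname{body}(\mathcal K)$, is the union of its members. A *complex* is a finite collection of polytopes that contains all faces of its members and in which any two members intersect in a common face. A *triangulation* of $P$ is a complex with vertex set $P$ and body $\operatorname{conv}(P)$. Delaunay triangulations satisfy an additional empty ball condition, which we do not use.

The following two definitions are those of Hartikainen *et al.* (2011a,b).

**Definition 1** A subset of $\mathbb R^k$ is *inherently nondominated* if it contains no dominance pair.

**Definition 2** A collection $\mathcal A$ of polytopes is an *inherently nondominated Pareto front approximation* if $\{p\}\in\mathcal A$ for all $p\in P$ and $\operatorname{body}(\mathcal A)$ is inherently nondominated. Given a collection $\mathcal D$ of polytopes, the approximation is *$\mathcal D$-maximal* if $\operatorname{body}(\mathcal A)\cup K$ contains a dominance pair for every $K\in\mathcal D\setminus\mathcal A$.

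## 3 The Construction and Its Correctness

### 3.1 The Removal Rules

Let $\mathcal D$ be a finite collection of polytopes in $\mathbb R^k$ with $\{p\}\in\mathcal D$ for all $p\in P$. List the members of $\mathcal D$, other than these singletons and the empty set, in any order as $K^1,\dots,K^N$. For $j=1,\dots,N$ in turn, the polytope $K^j$ is *removed* if at least one of the following holds:

- **(R1)** $K^j$ dominates or is dominated by an outcome in $P$, or $K^j$ dominates itself.
- **(R2)** $K^j$ dominates or is dominated by a polytope $K^l$ with $l<j$ that has not been removed.

All other members of $\mathcal D$ are *kept*, and $\mathcal A$ denotes the collection of kept polytopes.

These are the rules of HMW. There, $\mathcal D$ is a Delaunay triangulation of $P$ without its $k$-dimensional simplices, and the list is ordered by decreasing number of vertices, with ties broken by a fixed indexing. Thus, their Theorem 8 is a special case of the following theorem.

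### 3.2 The Main Theorem

**Theorem 1** *Let $\mathcal D$ be a finite collection of polytopes with $\{p\}\in\mathcal D$ for all $p\in P$. For every order of the list, the collection $\mathcal A$ given by rules (R1) and (R2) is a $\mathcal D$-maximal inherently nondominated Pareto front approximation.*

*Proof* Let $A^j$ be the union of $P$ and the kept polytopes among $K^1,\dots,K^j$. The singletons $\{p\}$ are never removed, so $A^N=\operatorname{body}(\mathcal A)$. The rules compare $K^j$ with $P$, with itself and with the earlier kept polytopes, that is, with $A^{j-1}\cup K^j$. Hence

$$K^j\text{ is removed}\iff A^{j-1}\cup K^j\text{ contains a dominance pair that meets }K^j. \tag{2}$$

If $K^j$ is kept, then by (2) adding it to $A^{j-1}$ creates no new dominance pair. Since $A^0=P$ contains no such pair, neither does $A^N$.

If $K^j$ is removed, then the pair in (2) lies in $A^N\cup K^j$, which is maximality. $\square$

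The theorem also shows that a maximal approximation exists and that it is a complex whenever $\mathcal D$ is. For finite complexes, these are the subjects of Theorems 4 and 3 of HMW, respectively.

**Corollary 1** *If $\mathcal D$ in Theorem 1 is a complex, then so is $\mathcal A$.*

*Proof* A face of a kept polytope belongs to $\mathcal D$ and adds nothing to $\operatorname{body}(\mathcal A)$, so it is kept by maximality. The condition on intersections is inherited from $\mathcal D$. $\square$

*Remark 1* A polytope with an interior point $z$ contains $z-\varepsilon(1,\dots,1)$ for small $\varepsilon>0$, so (R1) removes it. A removed polytope has no influence on later steps. Therefore, $\mathcal A$ is the same whether or not the $k$-dimensional simplices are discarded beforehand.

## 4 Checking Dominance between Polytopes

To apply the rules, one must decide whether a polytope dominates another. Theorem 7 of HMW does this with two optimization problems. The second of them suffices, by the usual argument for testing efficiency (Ecker and Kouada, 1975; Benson, 1978).

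**Proposition 1** *A nonempty polytope $K$ dominates a nonempty polytope $L$ if and only if the problem*

$$\min\ \sum_{i=1}^k (s_i-t_i)\quad\text{s.t.}\quad s\in K,\ t\in L,\ s\leqq t \tag{3}$$

*is feasible and has a negative optimal value.*

*Proof* The feasible set is compact, and a feasible pair $(s,t)$ has a negative objective value exactly when $s\ne t$. $\square$

Problem (3) becomes a linear program when $s$ and $t$ are written as convex combinations of vertices. The first problem of HMW minimizes $\max_i(s_i-t_i)$ over $K\times L$. Its value is at most zero exactly when (3) is feasible, and a negative value implies dominance. Their two-stage criterion therefore follows from Proposition 1.

## 5 An Example with Two Maximal Approximations

The following example shows that rule (R2) cannot be dropped and that the result may depend on the order of the list. Let $P$ consist of the affinely independent vectors

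$$p^1=(3,-3,0),\quad p^2=(-3,3,0),\quad p^3=(3,3,-3),\quad p^4=(-1,-1,5).$$

Their Delaunay triangulation consists of the faces of the tetrahedron $T=\operatorname{conv}(P)$, which we denote by $T_{12}$, $T_{123}$ and so on. Let $S=T$ and let $f$ be the identity. Define

$$g(z)=\min\{z_1+z_2+2z_3,\ 5z_1+5z_2+2z_3\},$$
$$h(z)=\max\{3z_1+z_2+2z_3,\ z_1+3z_2+2z_3\}.$$

If $a$ dominates $b$, then $g(a)<g(b)$ and $h(a)<h(b)$. Evaluating the four linear forms at the vertices shows that $g\ge0$ on $T$, that $g=0$ on $U=T_{123}\cup T_{124}$, and that $h=6$ on $V=T_{134}\cup T_{234}$. Thus, the outcomes in $P$ are Pareto optimal, and both $U$ and $V$ are inherently nondominated sets containing $P$.

Every proper face of $T$ lies in $U$ or $V$, so (R1) removes only $T$. However, $(0,0,0)\in T_{12}$ dominates $(1,1,1)\in T_{34}$. If $T_{123}$ and $T_{124}$ come first among the proper faces, then (R2) removes $T_{134}$, $T_{234}$ and $T_{34}$, and the body is $U$. If $T_{134}$ and $T_{234}$ come first, then it removes $T_{123}$, $T_{124}$ and $T_{12}$, and the body is $V$.

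## 6 Error Estimates

As in HMW, a vector $d\in\mathbb R^k$ is an *error vector* at $s\in\mathbb R^k$ if some outcome $z$ satisfies $z\leqq s+d$ and no outcome dominates $s-d$. The two results below give the bounds of their Theorems 11 and 12.

**Proposition 2** *Let $s=\sum_{l=1}^r\lambda^l z^l$ be a convex combination of $z^1,\dots,z^r\in P$, and let $w\in\mathbb R^k$ satisfy $|z^l_i-z^j_i|\le w_i$ for all $i,j,l$. Then, for each $j$, every $d$ with $(1-\lambda^j)w\leqq d$ is an error vector at $s$.*

*Proof* The identity $s-z^j=\sum_{l\ne j}\lambda^l(z^l-z^j)$ gives $s-d\leqq z^j\leqq s+d$. The second inequality provides the required outcome. By the first, an outcome dominating $s-d$ would dominate the Pareto optimal outcome $z^j$. $\square$

For the second bound we use Carathéodory's theorem (see e.g., (Rockafellar, 1970, Theorem 17.1)). It states that if $X$ lies in an affine space of dimension $q$, then every vector in $\operatorname{conv}(X)$ is a convex combination of at most $q+1$ vectors in $X$.

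**Corollary 2** *Let $\mathcal A$ be an inherently nondominated Pareto front approximation whose polytopes have their vertices in $P$. Let $e_i$ be the maximum of $|p_i-p'_i|$ over all $p,p'\in P$ for which $\operatorname{conv}(\{p,p'\})\cup P$ is inherently nondominated. Then $\frac{k-1}{k}e$ is an error vector at every $s\in\operatorname{body}(\mathcal A)$.*

*Proof* Let $s\in K\in\mathcal A$. As in Remark 1, the polytope $K$ has no interior point, so it lies in a hyperplane. Hence $s$ is a convex combination of at most $k$ vertices of $K$, and one of the weights is at least $1/k$. The set $P$ and the segment between any two of these vertices lie in $\operatorname{body}(\mathcal A)$, so their union is inherently nondominated. Proposition 2 now applies with $w=e$. $\square$

## 7 Concluding Remarks

We have derived the main theorem of HMW from the single equivalence (2). Its proof uses neither convexity nor the Delaunay property. The polytopes in Theorem 1 may therefore be replaced by any finite family of subsets of $\mathbb R^k$, provided that the singletons of $P$ are included. Polyhedrality is what makes the rules checkable by linear programming.

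Maximality refers only to inclusion and does not single out the most accurate approximation. Since every order of the list is admissible, the order can be chosen to favor, for example, small polytopes or regions of interest to the decision maker. Which orders serve the decision maker best is a question for further study.
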